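# Lower Bounds Matching Exhaustive Search for Learning Minor Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Minor closed classes of graphs are known to be learnable in polynomial time from membership and equivalence queries. We prove limits on improving this result, for deterministic learners of unlimited computing power whose conjectures are sets of excluded minors. If the obstructions have size at most $k$, exhaustive search examines $k^{(1+o(1))k}$ graphs. Without membership queries, $k^{(1-o(1))k}$ graphs must appear in the conjectures, already for one obstruction. Without equivalence queries, $k^{(1-o(1))k}$ membership queries are needed, already for two. With both kinds of query and counterexamples of unrestricted size, the queries must have total size $k^{(1-o(1))k}$, again for two obstructions. Each of these worst case bounds is the extreme point of a more general trade-off.

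## 1 Introduction

This paper asks how cheaply a minor closed class of graphs can be identified by queries. By the theorem of Robertson and Seymour [8], such a class is determined by finitely many minimal excluded minors, its obstructions. An algorithm deciding the class is not in general enough to compute them [5]. Shawe-Taylor, Domingo, Bodlaender and Abello [11] showed that they can be found in polynomial time with the help of a Teacher. Their Learner obtains one counterexample per obstruction from equivalence queries, and shrinks it using membership queries. With $s$ obstructions and counterexamples of size at most $m$, the graphs it presents have total size $O(sm^2)$.

There are three natural ways to try to improve this. One could save membership queries. One could save equivalence queries, which the authors of [11] suspected to be essential. Or one could make the queries shorter, since a counterexample may be vastly larger than the obstruction inside it.

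We prove a lower bound for each. Learners are deterministic and conjecture sets of excluded minors. They may compute without limit, and they are told $s$ and a bound $k$ on the size of the obstructions. They can therefore always succeed by testing all $k^{(1+o(1))k}$ graphs of size at most $k$. For fixed $\varepsilon>0$ and large $k$, the following hold in the worst case.

- ◇ For one obstruction, a Learner that asks $q$ membership queries and conjectures $L$ graphs in all must have $2^q(L+1)\ge k^{(1-\varepsilon)k}$. The exponent is optimal along the whole trade-off.
- ◇ For $2\le s\le k^{(1-\varepsilon)k}$ obstructions, a Learner with $s-2$ equivalence queries needs $k^{(1-\varepsilon)k}$ membership queries. With $s-1$ equivalence queries, polynomial time suffices.
- ◇ For $s\ge2$, $m\ge2k$ and $sm\le k^{(1-\varepsilon)k}$, the queries must have total size $\Omega(skm/\log(sm))$.

At one end of its range, the last bound matches exhaustive search in the exponent. At the other, it shows that $O(sm^2)$ is optimal as a function of $s$ and $m$ up to a logarithmic factor, when $s\ge 2$ is polynomially bounded in $m$.

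The closest earlier result is due to Domingo and Shawe-Taylor [4], who used a reduction between learning problems to rule out efficient learning from equivalence queries alone. Our first bound determines the exponent, allows membership queries, and needs only one obstruction. Its proof uses Angluin's idea of approximate fingerprints [2]. The second uses her adversary argument for singletons [1]. The number of equivalence queries needed for Boolean classes, monotone DNF among them, was studied by Bshouty, Goldman, Hancock and Matar [3].

As noted in [11], the algorithm for minors parallels Angluin's algorithm for monotone DNF, with obstructions in the role of terms. The lower bounds break this parallel. One monotone term is easily learned from equivalence queries, and two terms are easily learned from membership queries.

Our main tool is a tree $T$ together with $k^{(1-o(1))k}$ graphs of size at most $k$, each of which is a *maximal* connected graph without a $T$ minor. These graphs are an analogue, for ordinary connectivity, of Seymour's splitters [10].

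Section 2 fixes the model and records the upper bounds. Section 3 gives the construction and the lower bounds, and Section 4 discusses their scope.

## 2 Definitions and Known Results

Graphs are finite, simple and nonempty, and isomorphic graphs are regarded as equal. The *size* of $G$ is $|G|=|VG|+|EG|$. We write $\log$ for the logarithm to base 2.

We write $H\preceq G$ if $H$ is a minor of $G$. This means that $G$ has disjoint connected vertex sets, called *branch sets*, one for each vertex of $H$, such that the sets of adjacent vertices are joined by an edge. We use the following facts freely. A proper minor has smaller size. A minor with the same number of vertices is a spanning subgraph. A connected minor of $G$ is a minor of a component of $G$. If $G$ is connected, the branch sets can be chosen to cover $VG$.

For a finite set $\mathcal F$ of graphs, $\mathrm{Ex}(\mathcal F)$ is the class of graphs with no minor in $\mathcal F$. When $\mathcal F$ is an antichain, it is the obstruction set of this class. An *$(s,k)$-class* is a minor closed class with exactly $s$ obstructions, each of size at most $k$.

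A graph is *positive* if it lies in the target class, and *negative* otherwise. The Learner has two queries.

- ◇ In a **membership** query it submits a graph and is told whether that graph is positive.
- ◇ In an **equivalence** query it submits a finite set $\mathcal F$, the *conjecture*. Unless $\mathrm{Ex}(\mathcal F)$ is the target, the Teacher returns a counterexample, that is, a graph on which the two classes differ.

Conjectures need not be antichains. The Learner is deterministic and may depend on all numerical parameters. It *identifies* the target if it halts with the obstruction set, whichever counterexamples it is given. This final output is free and need not be confirmed by a query.

The *length* of a run at a given moment is the sum of the sizes of the distinct graphs that have so far appeared in membership queries or conjectures. A graph used repeatedly is paid for once. Length is thus a lower bound, up to a constant factor, on the time spent writing queries.

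In each lower bound, the Teacher maintains a finite set of targets consistent with all its answers. The Learner cannot safely halt while two of them remain.

**Theorem 1** [11] *There is a polynomial time Learner that identifies any minor closed class with $s$ obstructions using $s+1$ equivalence queries, $O(sm)$ membership queries and length $O(sm^2)$, where $m$ is the size of the largest counterexample.*

The bound on length holds because every graph that this Learner presents is a minor of a counterexample. We also need the packing theorem of Sauer and Spencer.

**Theorem 2** [9] *Let $H$ and $J$ be graphs on $n$ vertices with maximum degrees $\Delta_H$ and $\Delta_J$. If $2\Delta_H\Delta_J<n$, then $H$ is a subgraph of the complement of $J$.*

The following elementary upper bounds serve for comparison.

**Proposition 3**

1. *Membership queries alone identify every $(s,k)$-class with length at most $k^{(1+o(1))k}$.*
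2. *Every $(1,k)$-class can be identified by $t=k\log k+O(k)$ membership queries on graphs of size at most $k^2$. For $0\le q\le t$, it can be identified by $q$ membership queries and at most $2^{t-q}$ conjectures, each consisting of one graph.*
3. *For $s\ge1$, every $(s,k)$-class can be identified in time polynomial in $s$, $k$ and $m$ using membership queries and $s-1$ equivalence queries.*

**Proof:** There are at most $k\sum_{i\le k}\binom{k^2}{i}\le k(ek)^k$ graphs of size at most $k$. Query them all and output the minimal negative ones. This proves part 1.

For part 2, let $H$ be the obstruction. The first negative graph $G$ among $K_1,\dots,K_k$ has as many vertices as $H$. Start with the edges of $G$ unmarked. Repeatedly list $k$ unmarked edges, or all of them if fewer remain. If deleting the listed edges leaves $G$ negative, delete them. This happens at most $k+1$ times. Otherwise use $\lceil\log k\rceil$ queries to find the shortest prefix of the list whose deletion makes $G$ positive. Mark the last edge of the prefix and delete its other edges.

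A marked edge lies in every copy of $H$ in the current graph. So at most $k$ edges are marked, and $G=H$ when no unmarked edge is left. If the procedure is interrupted after $q$ queries, at most $2^{t-q}$ outcomes remain possible, and these can be conjectured in turn.

For part 3, use the first negative complete graph as the first counterexample in Theorem 1, and stop when $s$ obstructions have been found. ∎

## 3 Lower bounds for minor closed classes

Our main result is the following.

**Theorem 4** *Let $0<\varepsilon<1$, and let $k$ be sufficiently large in terms of $\varepsilon$.*

1. *Suppose a Learner identifies every $(1,k)$-class with at most $q$ membership queries and at most $L$ distinct graphs in its conjectures. Then*
$$2^q(L+1)\ge k^{(1-\varepsilon)k}.$$
*This holds even if no counterexample has more vertices than the obstruction.*

2. *Let $2\le s\le k^{(1-\varepsilon)k}$. A Learner that identifies every $(s,k)$-class with at most $s-2$ equivalence queries asks at least $k^{(1-\varepsilon)k}$ membership queries in the worst case. This holds even if counterexamples have size at most $k$ and arbitrary classes of graphs may be conjectured.*

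3. *Let $s\ge2$, $m\ge2k$ and $sm\le k^{(1-\varepsilon)k}$. A Learner that identifies every $(s,k)$-class can be driven to length at least*
$$\frac{skm\,\log\log(sm)}{400\,\log(sm)}$$
*by a Teacher whose counterexamples up to that moment have size at most $m$.*

By Proposition 3, the exponents in parts 1 and 2 are optimal, and $s-2$ cannot be replaced by $s-1$. It also shows that with a single obstruction, neither equivalence queries nor queries of superpolynomial size are needed.

All three parts use the same family of graphs.

**Lemma 5** *For every sufficiently large $k$ there are a set $W=W_k$ of connected graphs, a tree $T$ and a forest $S$ with the following properties. The members of $W$ are $\Delta$-regular on $n$ vertices, where $\Delta=\Theta(\log k)$ and $n=\Theta(k/\log k)$. Their common size $h$ satisfies $|S|,|T|\le h\le k$, and $|W|\ge k^{(1-o(1))k}$. For every $H\in W$:*

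*(i) neither $S$ nor $T$ is a minor of $H$;*

*(ii) $T$ is a minor of every connected graph that has $H$ as a proper minor;*

*(iii) $S$ is a minor of every graph that has $H$ as a proper minor.*

**Proof:** Put
$$d=\lfloor\log k\rfloor,\qquad b=\left\lfloor\frac{k}{(d+2)(d+8)}\right\rfloor,\qquad n=(2d+4)b,\qquad\Delta=d+6.$$
We may assume $b\ge5$. Divide the cycle $\mathbb Z_n$ into arcs $I_0,\dots,I_{2d+3}$, each of $b$ consecutive vertices. Join every $x$ to $x\pm1$, $x\pm2$ and $x\pm3$. For each pair of arcs $I_i,I_j$ such that $i-j$ is odd and $i-j\not\equiv\pm1\pmod{2d+4}$, add an arbitrary perfect matching between them. Call the vertices matched to $x$ its *partners*. Let $W$ be the set of all graphs obtained in this way.

Every vertex has $d$ partners. So the graphs are $\Delta$-regular, of size $h=b(d+2)(d+8)\le k$. A vertex and its partners lie in distinct arcs, no two of which are consecutive. Hence they are pairwise at distance at least $b+1\ge6$ around the cycle.

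There are $d(d+2)$ matchings to choose, and each graph arises from at most $n!$ choices. Therefore
$$\log|W|\ \ge\ d(d+2)\,b\log(b/e)-n\log n\ =\ (1-o(1))\,k\log k.$$

A *broom* consists of a path with at least two vertices, the *handle*, and $\Delta$ further leaves, the *bristles*, attached to the first vertex of the handle. Let $T$ be the broom on $n$ vertices. Let $S$ consist of $K_{1,\Delta+1}$ and $n-\Delta-2$ isolated vertices. Then $S$ is a spanning subgraph of $T$, and $|T|=2n-1\le h$. Both graphs have $n$ vertices and a vertex of degree $\Delta+1$, which proves (i).

For (ii) and (iii) we find two kinds of broom.

*(A) If $x$ and $y$ are distinct nonadjacent vertices of $H$, then $H+xy$ contains $T$.*

Start the handle at $x$. As bristles take $x-3,x-2,x-1,x+1,x+2$, the $d$ partners of $x$, and $y$. Continue the handle to $x+3$, and then through all remaining vertices in cyclic order. No three consecutive vertices all belong to the set formed by $y$ and the partners of $x$. So each step of the handle advances by at most 3 and is an edge of $H$.

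*(B) For each vertex $v$ of $H$, contracting a suitable edge not incident with $v$ gives a graph with a spanning broom whose handle ends at $v$.*

Put $x=v+4$, contract the edge between $x$ and $x+3$, and start the handle at the resulting vertex. As bristles take $x-3,x-2,x-1,x+1,x+2,x+4$ and the $d$ partners of $x$. The remaining vertices, in cyclic order, begin with $x+5$, which is adjacent to $x+3$, and end with $x-4=v$. Each step between them advances by at most 2, so they complete the handle.

Now let $Q$ be connected and have $H$ as a proper minor. If $Q$ has $n$ vertices, (A) gives $T\preceq Q$. Otherwise choose branch sets for $H$ that cover $VQ$. The branch set of some vertex $v$ has at least two vertices. By (B), $Q$ has as a minor the broom on $n-1$ vertices, with this branch set at the end of the handle. Split the set into two adjacent connected parts. One part is adjacent to the preceding set of the handle, and the other lengthens the handle by one vertex. Thus $T\preceq Q$, proving (ii).

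Finally let $Q$ be any graph with $H$ as a proper minor. If $H$ is a proper minor of a component of $Q$, then $S\preceq T\preceq Q$. Otherwise $H$ is itself a component, and $Q$ has a vertex outside it. That vertex and the broom in (B) together contain $S$. This proves (iii). ∎

The next lemma supplies counterexamples that reveal almost nothing about an obstruction chosen from $W$. Put
$$E=\lceil24\Delta k\ln k\rceil,\qquad D=(eE/k)^k.$$
Since $E/k=O(\log^2k)$, we have $D=k^{o(k)}$.

**Lemma 6** *Let $k$ be sufficiently large and let $\mathcal F$ be a set of at most $k^k$ graphs. Then at least one of the following holds.*

*(i) Some $U\in\mathrm{Ex}(\mathcal F)$ has $n$ vertices and has every member of $W$ as a minor.*

*(ii) Some $F\in\mathcal F$ has at most $n$ vertices and has at most $D$ members of $W$ as minors.*

**Proof:** A graph with fewer than $n$ vertices has no minor in $W$. A graph with $n$ vertices and at most $E$ edges has at most $\sum_{i\le k}\binom Ei\le D$ minors in $W$, because these are spanning subgraphs. Suppose that (ii) fails. Then each member of $\mathcal F$ either has more than $n$ vertices, or has exactly $n$ vertices and more than $E$ edges.

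Form $U$ from $K_n$ by deleting each edge independently with probability $p=1/(8\Delta)$. A member of $\mathcal F$ of the first kind is never a minor of $U$. One of the second kind is a minor with probability at most
$$n!\,(1-p)^E\le k^ke^{-pE}\le k^{-2k}.$$
Hence $U\in\mathrm{Ex}(\mathcal F)$ with probability at least $1-k^{-k}$.

Let $u=\lceil n/(2\Delta)\rceil$, so that $u=\Theta(k/\log^2k)$. The probability that some vertex loses at least $u$ edges is at most
$$n\binom nu p^u\le n(e/4)^u=o(1).$$
So there is a $U\in\mathrm{Ex}(\mathcal F)$ whose complement has maximum degree less than $n/(2\Delta)$. By Theorem 2, it contains every member of $W$. ∎

**Proof of Theorem 4, part 1:** Suppose $2^q(L+1)<k^{(1-\varepsilon)k}$. Then $L\le k^k$, and for large $k$ we have $|W|>2^q(L+1)D$.

The Teacher keeps a set $V$ of possible obstructions, initially $W$. It answers a membership query so as to retain at least half of $V$. Given a conjecture $\mathcal F$, it applies Lemma 6. In case (i) it returns $U$, which lies in $\mathrm{Ex}(\mathcal F)$ and is negative for every remaining target. In case (ii) it removes the minors of $F$ from $V$ and returns $F$. This graph lies outside $\mathrm{Ex}(\mathcal F)$ and is positive for every remaining target.

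Case (ii) removes at most $D$ members of $V$, and none if $F$ has been returned before. So at every moment
$$|V|\ge2^{-q}|W|-LD>D\ge1.$$
At least two targets always remain, a contradiction. ∎

**Proof of Theorem 4, part 2:** Consider the obstruction sets $\{S\}\cup X$ with $X\subseteq W$ and $|X|=s-1$. These are antichains: the members of $W$ have equal size, they contain cycles, and they have no $S$ minor. By Lemma 5(iii), a graph outside $W$ is negative exactly when it has an $S$ minor, whatever $X$ is. A member of $W$ is negative exactly when it lies in $X$.

Initially all members of $W$ are undecided. When a membership query concerns an undecided member, the Teacher declares it positive. All other membership queries have forced answers. Given a conjecture, the Teacher picks an undecided member of $W$, gives it the label opposite to the conjectured one, and returns it.

For large $k$ we have $|W|\ge3k^{(1-\varepsilon)k}$. Each query decides at most one member. So after fewer than $k^{(1-\varepsilon)k}$ membership queries and at most $s-2$ equivalence queries, at least $s$ members are undecided. At most $s-2$ have been declared negative. There are therefore at least two ways to complete $X$. ∎

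For part 3 we exclude $T$ instead of $S$. Disjoint unions of members of $W$ then become available as counterexamples. By Lemma 5(ii), however, a query without a $T$ minor can test a member of $W$ only by including it as a separate component.

**Lemma 7** *Let $W$, $T$ and $h$ be as in Lemma 5. Let $r\ge1$, $M\ge2$ and $s\ge2$ be integers with $(s-1)rM\le|W|$. A Learner that identifies every $(s,rh)$-class can be driven to length greater than $(s-1)r^2Mh/16$ by counterexamples of size at most $rMh$. When $r=1$, only targets with connected obstructions are needed.*

**Proof:** Choose pairwise disjoint sets $W_{ji}\subseteq W$ of $M$ graphs each, for $1\le j\le s-1$ and $1\le i\le r$. Let $P_j=W_{j1}\times\dots\times W_{jr}$. For a tuple $x\in P_j$, let $H(x)$ be the disjoint union of its $r$ entries. The possible obstruction sets are
$$\{T,H(x_1),\dots,H(x_{s-1})\},\qquad x_j\in P_j.$$
They are antichains. Indeed, the graphs $H(x_j)$ are distinct, have size $rh$ and contain cycles, while $T$ is connected and is not a minor of any of their components.

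For a graph $Q$, let $Q_{ji}$ be the set of members of $W_{ji}$ that occur as components of $Q$. Define
$$B_j(Q)=Q_{j1}\times\dots\times Q_{jr},\qquad w_j(Q)=\frac1{rM}\sum_{i=1}^r|Q_{ji}|.$$
The entries of a tuple are distinct connected graphs. So Lemma 5(ii) gives, for $x\in P_j$ and $T\not\preceq Q$,
$$H(x)\preceq Q\iff x\in B_j(Q).\tag{1}$$
For every $Q$, the inequality of arithmetic and geometric means and the disjointness of the sets $W_{ji}$ give, respectively,
$$|B_j(Q)|\le w_j(Q)^rM^r,\qquad |Q|\ge rMh\sum_jw_j(Q).\tag{2}$$

The Teacher keeps nonempty sets $V_j\subseteq P_j$, initially equal to $P_j$. The remaining targets are those with $x_j\in V_j$ for all $j$. It uses the following strategy, which we follow only up to the moment when every $V_j$ is a singleton. A correct Learner must reach that moment.

```
Procedure Settle(Q);
  For j := 1 To s-1 Do
    V[j] := the larger of V[j] ∩ B[j](Q) and V[j] - B[j](Q);
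    /* ties are broken arbitrarily */

On a membership query Q:
  Settle(Q);
  Return the label of Q;

On an equivalence query F:
  For each Q in F Do Settle(Q);
  Select j with |V[j]| >= 2;
  G := disjoint union of the distinct entries of the tuples in V[j];
  If no member of F is a minor of G Then Return G
  Else If a positive member Q of F is a minor of G Then Return Q
  Else Begin
    Select a component X of G in at most half the tuples of V[j];
    Delete from V[j] the tuples containing X;
    Return G - X
  End;
```

We first check that the answers are valid. After `Settle(Q)`, each $V_j$ is contained in $B_j(Q)$ or disjoint from it. If $T\preceq Q$, then $Q$ is negative for all targets. Otherwise (1) shows that all remaining targets agree on $Q$. So its label is well defined.

The graph $G$ has size at most $rMh$ and is negative for every remaining target. The first two replies to an equivalence query are therefore counterexamples of the permitted size.

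In the third case, let $Q\in\mathcal F$ be any minor of $G$. There is at least one, and it is negative. Since $T\not\preceq G$, some $H(x)$ with $x\in V_{j'}$ is a minor of $Q$, and hence of $G$. The set $B_{j'}(G)$ is empty for $j'\ne j$, so (1) gives $j'=j$ and $x\in B_j(Q)$. As $Q$ has been settled, $V_j\subseteq B_j(Q)$. Every component of $G$ is thus a component of $Q$, which forces $Q=G$.

It follows that $G\in\mathcal F$ and that every proper minor of $G$ lies in $\mathrm{Ex}(\mathcal F)$. The component $X$ exists because some coordinate takes two different values on $V_j$. After the deletion, $G-X$ is negative for every remaining target, so it is a counterexample.

We now bound the rate at which $V_j$ shrinks. Charge a change made by `Settle(Q)` to $Q$, and charge a deletion in the third case to $G\in\mathcal F$. Settling a graph a second time changes nothing, and after a deletion the same $G$ is never formed again. So for each $j$, every graph in the Learner's queries is charged at most twice.

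A change charged to $Q$ removes at most half of $V_j$. It also removes at most $|B_j(Q)|$ tuples. For `Settle` this holds because the smaller part is removed, and for a deletion it holds because $V_j\subseteq B_j(G)$.

Let $\sigma_j$ be the sum of $w_j(Q)$ over the distinct graphs $Q$ that have appeared in queries, and suppose $\sigma_j\le r/16$. At most $8\sigma_j\le r/2$ changes of $V_j$ are charged to graphs with $w_j(Q)>1/4$. By (2), the other changes together remove at most
$$2\sigma_j4^{1-r}M^r\le\frac r2\,4^{-r}M^r\le\frac14\,2^{-r}M^r$$
tuples, where we used $r\le2^{r-1}$. Hence
$$|V_j|\ \ge\ \Big(2^{-r/2}-\frac14\,2^{-r}\Big)M^r\ \ge\ \Big(\sqrt2-\frac14\Big)\Big(\frac M2\Big)^r\ >\ 1.$$

When all the $V_j$ are singletons, we therefore have $\sigma_j>r/16$ for every $j$. By (2), the length then exceeds $rMh\cdot(s-1)r/16$. ∎

**Proof of Theorem 4, part 3:** Put
$$\lambda=\frac{\log(sm)}{\log\log(sm)},\qquad\kappa=\min\{k,\lceil2\lambda\rceil\}.$$
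Since $sm\ge4k$, both quantities tend to infinity with $k$. Apply Lemma 5 with $\kappa$ in place of $k$. If $\kappa=k$, then $|W_\kappa|\ge k^{(1-\varepsilon)k}\ge sm$. Otherwise
$$\log|W_\kappa|\ge(1-o(1))\,\kappa\log\kappa=(2-o(1))\log(sm),$$
and again $|W_\kappa|\ge sm$.

Let $h\le\kappa$ be the size of the members of $W_\kappa$. Set $r=\lfloor k/h\rfloor$ and $M=\lfloor m/(rh)\rfloor$. Then $rh\le k$, $M\ge2$ and $m/2\le rMh\le m$. In particular $(s-1)rM\le|W_\kappa|$. Also $r\ge k/(2\kappa)\ge k/(6\lambda)$. Lemma 7 gives length greater than
$$\frac1{16}\cdot\frac s2\cdot\frac k{6\lambda}\cdot\frac m2=\frac{skm}{384\,\lambda},$$
as required. ∎

The two ends of the range of $m$ give the following corollaries.

**Corollary 8** *If the size of counterexamples is unrestricted, a Learner that identifies all $(2,k)$-classes with connected obstructions can be driven to length $k^{(1-o(1))k}$. In particular, no Learner for all minor closed classes has length polynomial in the size of the obstruction set alone.*

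**Proof:** Take $s=2$, $r=1$ and $M=|W_k|$ in Lemma 7. ∎

**Corollary 9** *Fix $c>0$, and let $2\le s\le m^c$ with $m$ large. A Learner that identifies all classes with $s$ obstructions can be driven to length $\Omega(sm^2\log\log m/\log m)$ by counterexamples of size at most $m$.*

**Proof:** Take $k=\lfloor m/2\rfloor$ and $\varepsilon=1/2$ in part 3 of Theorem 4. ∎

Corollary 8 matches exhaustive search in the exponent, and Corollary 9 matches Theorem 1 to within a logarithmic factor.

## 4 Conclusions

The algorithm of [11] uses membership queries, equivalence queries, and queries as large as its counterexamples. We have shown that a deterministic Learner of obstruction sets that drops either kind of query, or presents only graphs of size polynomial in $k$, must present $k^{(1-o(1))k}$ graphs in the worst case. Two obstructions suffice for this. The hard targets in parts 2 and 3 of Theorem 4 exclude a forest, so they belong to the case singled out in [11] in which each fixed class can be recognised in linear time.

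Lemma 5 explains why long queries are needed. For graphs on a fixed surface, one graph of polynomial size in the class has all the $n$-vertex members as minors [6]. In $\mathrm{Ex}(T)$, a graph with that property needs a separate component for every member of $W$.

The representation matters in parts 1 and 3, but not in part 2. A majority vote of minor closed classes is minor closed, so the halving algorithm [7] finds a single obstruction with $O(k\log k)$ equivalence queries. Part 1 shows that in the worst case its conjectures contain $k^{(1-o(1))k}$ graphs. Our bounds in parts 1 and 3 do not address more compact conjectures, such as the monadic second order formulas mentioned in [11].

We have given matching upper bounds for part 3 only at the two ends of its range. It would be interesting to know whether a polynomial time Learner can achieve length $m^{1+o(1)}$ times a polynomial in $s$ and $k$.
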